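# A Short Proof of Finite Termination of the Incremental Penalty Algorithm under Compactness and the Extended MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incremental penalty algorithm of Fukushima treats a generalized Nash equilibrium problem (GNEP) by solving a sequence of ordinary Nash games, raising at each iteration the penalty parameters of the violated constraints only. Fukushima showed that it finds an equilibrium in finitely many iterations when the data are continuously differentiable and convex in each player's own variables, the individual strategy sets are nonempty and compact, and the extended Mangasarian-Fromovitz constraint qualification holds on their product. We give a short proof of this theorem under the same assumptions. It exhibits a profitable deviation for one player, and needs no Lagrange multipliers, theorem of the alternative or error bound. In a separate supplement, again under the same assumptions, we bound the number of iterations explicitly.

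**Key words.** Generalized Nash equilibrium, exact penalty, finite termination, extended Mangasarian-Fromovitz constraint qualification.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the choices of the rivals affect both the cost of a player and the set of strategies open to that player. The model goes back to Debreu [2], and Rosen [12] analyzed the case of constraints common to all players.

A natural way to solve a GNEP is to move the coupling constraints into the objective functions, which leaves an ordinary Nash equilibrium problem (NEP). Pang and Fukushima [11] studied a sequential scheme of this kind, and Facchinei and Pang [6] used exact penalty functions. Fukushima [7] proposed the incremental penalty algorithm, in which every coupling constraint of every player has its own parameter. His convergence theorem [7, Theorem 4.1] concerns continuously differentiable, player-convex games with nonempty compact individual strategy sets. It states that the algorithm stops at an equilibrium if the extended Mangasarian-Fromovitz constraint qualification (e-MFCQ) holds on the product of these sets.

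The proof in [7], which is the only earlier proof of this theorem that we know, works with dual variables. The penalized problems are rewritten with artificial variables, and their Karush-Kuhn-Tucker (KKT) systems show that an infinite run has unbounded multipliers. The multipliers are then normalized, a limit is extracted, and its signs and support are determined. Finally, a theorem of the alternative shows that this limit contradicts the e-MFCQ.

Later work treats related methods. Facchinei and Kanzow [4] and Facchinei and Lampariello [5] obtained exactness results under the e-MFCQ for penalties that aggregate a player's violations in a norm. Kanzow and Steck [9] studied augmented Lagrangian methods, and also bounded multipliers by normalization. Ba and Pang [1] developed a theory based on error bounds, directional derivatives and Slater-type conditions, for a single parameter common to all players. These results do not directly cover the incremental algorithm, where some parameters of a player may grow while others keep their initial values.

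The purpose of this paper is to prove Fukushima's theorem directly from the definition of a Nash equilibrium. Using a Mangasarian-Fromovitz vector as a descent direction for a penalty function is a classical idea in nonlinear programming; see Han and Mangasarian [8] and Di Pillo and Grippo [3], and see [1] for descent arguments in games. Our observation is that here only *one* penalty term has to be differentiated. A short step in that direction increases none of the other terms, so they can be ignored whatever their parameters are. This removes all the dual steps listed above, and no lemma is needed in their place. The proof is in Section 4. Section 5, which is not needed for it, bounds the number of iterations under the same assumptions.

Notations: We write $a_+ := \max\{0,a\}$, and $\lceil a\rceil$ for the least integer not smaller than $a$. The gradient with respect to the block $x^\nu$ is denoted by $\nabla_{x^\nu}$.

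## 2 Generalized Nash Equilibrium

We adopt the setting of [7]. There are $N$ players, and player $\nu$ chooses $x^\nu\in\mathbb{R}^{n_\nu}$. A profile $x=(x^1,\dots,x^N)\in\mathbb{R}^n$ is also written $(x^\nu,x^{-\nu})$, where $x^{-\nu}$ collects the strategies of the rivals. The individual strategy sets and their product are

$$X^\nu := \{x^\nu\in\mathbb{R}^{n_\nu} \mid h_j^\nu(x^\nu)\le 0,\ j=1,\dots,l_\nu\},\qquad X:=X^1\times\dots\times X^N .$$

Given $x^{-\nu}$, player $\nu$ faces the problem

$$\begin{aligned} P_\nu(x^{-\nu}):\quad &\text{minimize}\quad f^\nu(x^\nu,x^{-\nu})\\ &\text{subject to}\quad g_i^\nu(x^\nu,x^{-\nu})\le 0,\quad i=1,\dots,m_\nu,\qquad x^\nu\in X^\nu . \end{aligned}$$

Throughout, $f^\nu$, $g_i^\nu$ and $h_j^\nu$ are continuously differentiable, and convex in $x^\nu$ when $x^{-\nu}$ is fixed. A profile $x$ is a generalized Nash equilibrium (GNE) if $x^\nu$ solves $P_\nu(x^{-\nu})$ for every $\nu$.

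## 3 Assumptions

Let $\mathcal{C}_\nu:=\{g_1^\nu,\dots,g_{m_\nu}^\nu,h_1^\nu,\dots,h_{l_\nu}^\nu\}$ be the set of all constraint functions of player $\nu$, viewed as functions of $x$. The e-MFCQ holds at $x\in X$ if, for each $\nu$, some $z\in\mathbb{R}^{n_\nu}$ satisfies

$$c(x)<0\quad\text{or}\quad \nabla_{x^\nu}c(x)^Tz<0\qquad\text{for each } c\in\mathcal{C}_\nu . \tag{1}$$

This is the definition in [7], which asks for a negative derivative whenever $g_i^\nu(x)\ge0$ or $h_j^\nu(x^\nu)=0$. Our assumptions are also those of [7]:

**(A1)** The sets $X^1,\dots,X^N$ are nonempty and compact.

**(A2)** Every point of $X$ satisfies the e-MFCQ.

## 4 Penalized NEP and Finite Termination

For positive parameters $\rho=(\rho_i^\nu)$, define the penalized costs

$$\theta^\nu(x;\rho):=f^\nu(x)+\sum_{i=1}^{m_\nu}\rho_i^\nu\, g_i^\nu(x)_+ ,\qquad \nu=1,\dots,N.$$

A profile $x\in X$ is a Nash equilibrium (NE) of the game $\mathrm{NEP}(\rho)$ if $x^\nu$ minimizes $\theta^\nu(\cdot,x^{-\nu};\rho)$ over $X^\nu$ for every $\nu$. The algorithm of [7] is the following.

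**Incremental Penalty Algorithm**

*Step 0.* Fix numbers $\rho_i^{0,\nu}>0$ and $\Delta_i^\nu>0$ for all $\nu$ and $i$, and put $k:=0$.

*Step 1.* Take any NE $x^k$ of $\mathrm{NEP}(\rho^k)$.

*Step 2.* Stop if $g_i^\nu(x^k)\le0$ for all $\nu$ and $i$.

*Step 3.* For all $\nu$ and $i$, choose $\rho_i^{k+1,\nu}\ge\rho_i^{k,\nu}+\Delta_i^\nu$ if $g_i^\nu(x^k)>0$, and keep $\rho_i^{k+1,\nu}=\rho_i^{k,\nu}$ otherwise. Increase $k$ by one and return to Step 1.

As noted in [7], Step 1 is always possible. Indeed, a game has a NE whenever its strategy sets are nonempty, compact and convex, and each cost is continuous and convex in the player's own variables [12, Theorem 1].

**Theorem 4.1** (Fukushima [7]). *Under (A1) and (A2), every run of the Incremental Penalty Algorithm stops after finitely many iterations, and its last iterate is a GNE.*

*Proof.* If the algorithm stops at $x^k$, then each $x^{k,\nu}$ is feasible for $P_\nu(x^{k,-\nu})$. It is also optimal, because $\theta^\nu$ and $f^\nu$ agree on the feasible set of that problem. Thus $x^k$ is a GNE.

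Suppose that the algorithm never stops. Since $X$ is compact and there are finitely many constraints, some subsequence converges to a point $\bar x\in X$ and violates one fixed constraint throughout, say $g_i^\nu(x^k)>0$. Then $g_i^\nu(\bar x)\ge0$, and $\rho_i^{k,\nu}\to\infty$ by Step 3. Let $z$ satisfy (1) at $\bar x$ for player $\nu$, so that $\nabla_{x^\nu}g_i^\nu(\bar x)^Tz<0$. By continuity of the functions and their gradients, we can fix $k$ in the subsequence so large that the same $z$ satisfies (1) at $x^k$ and

$$\nabla_{x^\nu}f^\nu(x^k)^Tz+\rho_i^{k,\nu}\,\nabla_{x^\nu}g_i^\nu(x^k)^Tz<0. \tag{2}$$

Let player $\nu$ move from $x^{k,\nu}$ to $x^{k,\nu}+tz$, with $t>0$ small. By (1), each $c\in\mathcal{C}_\nu$ stays negative or decreases. Hence the new strategy lies in $X^\nu$, and none of the player's penalty terms increases. By (2) and $g_i^\nu(x^k)>0$, the sum $f^\nu+\rho_i^{k,\nu}(g_i^\nu)_+$ strictly decreases. So the move lowers $\theta^\nu(\cdot\,;\rho^k)$, although $x^k$ is a NE of $\mathrm{NEP}(\rho^k)$. This contradiction proves the theorem. $\square$

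**Remark 4.1.** In [7], Step 1 also records artificial variables $\xi_i^\nu$ and multipliers which, together with $x^{k,\nu}$, satisfy the KKT conditions of the convex problem

$$\min_{y\in X^\nu,\ \xi^\nu\ge0}\Big\{f^\nu(y,x^{k,-\nu})+\sum_{i=1}^{m_\nu}\rho_i^{k,\nu}\xi_i^\nu\ \Big|\ g_i^\nu(y,x^{k,-\nu})\le\xi_i^\nu,\ i=1,\dots,m_\nu\Big\}.$$

Steps 2 and 3 there test whether $\xi_i^\nu>0$. This is the same test as ours, since a KKT point of a convex problem is a minimizer, which forces $\xi_i^\nu=g_i^\nu(x^k)_+$.

The multipliers play no part in the iteration, and they always exist. By the KKT theorem [10], a minimizer of a continuously differentiable problem with inequality constraints has multipliers if all active constraints have negative derivatives in a common direction. Here $(z,\tau,\dots,\tau)$ is such a direction when $z$ satisfies (1) at $x^k$ and $\tau$ is large. The two formulations therefore have exactly the same runs.

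## 5 Bound on the Number of Iterations

The argument above uses convexity only to ensure that Step 1 is possible. With convexity, singling out one penalty term also gives a quantitative result. For each player with $m_\nu\ge1$, put

$$M_\nu:=\max_{x\in X}f^\nu(x)-\min_{x\in X}f^\nu(x),\qquad \sigma_\nu:=-\max_{x\in X}\ \min_{y\in X^\nu}\ \max_{1\le i\le m_\nu} g_i^\nu(y,x^{-\nu}).$$

Under (A1) all these extrema are attained, since uniform continuity of the $g_i^\nu$ on $X$ makes the inner minimum continuous in $x$.

Penalty thresholds given by an objective gap divided by a Slater margin are classical in convex programming; see Zangwill [13]. The following version for games applies to each parameter separately, whatever the values of the others.

**Theorem 5.1.** *Assume (A1) and (A2). Then $\sigma_\nu>0$ for each player with $m_\nu\ge1$. If $x$ is a NE of $\mathrm{NEP}(\rho)$ and $g_i^\nu(x)>0$, then $\rho_i^\nu<M_\nu/\sigma_\nu$. Consequently, the number of executions of Step 3 is at most*

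$$\sum_{\nu=1}^N\sum_{i=1}^{m_\nu}\left\lceil\frac{(M_\nu/\sigma_\nu-\rho_i^{0,\nu})_+}{\Delta_i^\nu}\right\rceil. \tag{3}$$

*Proof.* Let $G:=\max_i g_i^\nu$. Choose $w\in X$ such that $G(w)=-\sigma_\nu$ and $w^\nu$ minimizes $G(\cdot,w^{-\nu})$ over $X^\nu$. If $G(w)\ge0$, then a short step along a vector satisfying (1) at $w$ would stay in $X^\nu$ and lower every $g_i^\nu$ that attains the maximum. It would thus lower $G$, which is impossible. Hence $\sigma_\nu>0$.

Now let $x$ be a NE of $\mathrm{NEP}(\rho)$ with $g_i^\nu(x)>0$. The convex function

$$\varphi(u):=f^\nu(u,x^{-\nu})+\rho_i^\nu g_i^\nu(u,x^{-\nu})+\sum_{s\ne i}\rho_s^\nu\, g_s^\nu(u,x^{-\nu})_+$$

agrees with $\theta^\nu(\cdot,x^{-\nu};\rho)$ near $x^\nu$. So $x^\nu$ is a local, and hence global, minimizer of $\varphi$ on the convex set $X^\nu$. Choose $y\in X^\nu$ with $G(y,x^{-\nu})\le-\sigma_\nu$. Then

$$f^\nu(x)<\varphi(x^\nu)\le\varphi(y)\le f^\nu(y,x^{-\nu})-\rho_i^\nu\sigma_\nu,$$

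which gives $\rho_i^\nu<M_\nu/\sigma_\nu$.

It follows that the algorithm can raise $\rho_i^\nu$ for the $q$th time only if $\rho_i^{0,\nu}+(q-1)\Delta_i^\nu<M_\nu/\sigma_\nu$. Every execution of Step 3 raises at least one parameter, and (3) follows. $\square$

## 6 Conclusion

We have proved Fukushima's finite termination theorem under its original smoothness, convexity, compactness and e-MFCQ assumptions. A player who violated one constraint infinitely often would eventually gain by a short step in a Mangasarian-Fromovitz direction, and this fact replaces the whole analysis of multipliers. Under the same assumptions, (3) bounds the number of parameter updates. These results concern the incremental penalty algorithm only. They do not establish termination of the controlled penalty algorithm, which is proposed in [7] as a heuristic for restricted equilibria.
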